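# HOW MUCH CAN RELAXED PROJECTIONS ACCELERATE THE SOLUTION OF A SPLIT EQUALITY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Ma, Shi and Chen recently proposed a relaxed projection algorithm for the split equality problem (SEP) and stated that relaxation accelerates convergence. We find the largest possible acceleration, for parameters bounded away from their limiting values. Consider any consistent SEP, with condition number $\kappa$ at accuracy $2\varepsilon$, and take the worst starting point in a ball centered at a solution. With exact projections, the algorithm reaches accuracy $2\varepsilon$ in $O(\kappa^2\ln(1/\varepsilon))$ iterations. With any relaxed sets, it needs $\Omega(\kappa^2+\ln(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$. A polyhedral problem in $\mathbb R^3$, with a level function designed for it, attains both bounds. In a nonpolyhedral variant, the relaxed algorithm converges linearly from every starting point, although no linear error bound holds and exact projections converge sublinearly on an open set. We also prove a lower bound that excludes linear convergence of the Halpern-type algorithm whenever its anchor is not a solution.

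**Keywords** Split equality problem, relaxed projection method, lower bound, error bound, Halpern iteration.

**MSC(2010)** 65K15, 90C25, 90C60, 47J25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The *split equality problem* (SEP) of Moudafi [10] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$
It contains the split feasibility problem of Censor and Elfving [4]. Put $H=H_1\times H_2$, $S=C\times Q$, $G=[A,-B]$ and $L=\|G\|^2$. We assume that $L>0$ and that the solution set $\Gamma=S\cap\ker G$ is nonempty.

Projections onto $C$ and $Q$ may be expensive. When $C=\{c\le0\}$ for a convex function $c$, Fukushima [6], Yang [14] and Moudafi [10] project instead onto
$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad \xi_k\in\partial c(x_k).\tag{1.1}$$
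The set $Q$ is treated likewise, and $S_k=C_k\times Q_k$ contains $S$.

In 2026, Wang, Ma, Shi and Chen [13] combined these sets with a step of subgradient extragradient type (cf. [5]) onto an enlarged half-space:
$$\begin{cases}u_k=P_{S_k}(w_k-\lambda_kG^*Gw_k),\\ \Pi_k=\{z:\langle w_k-\lambda_kG^*Gw_k-u_k,\,z-u_k\rangle\le\gamma_k\|w_k-u_k\|^2\},\\ w_{k+1}=P_{\Pi_k}(w_k-\nu\lambda_kG^*Gu_k).\end{cases}\tag{1.2}$$
They give a weak convergence theorem for (1.2) and a strong convergence theorem for a Halpern-type variant. They also state that relaxation accelerates convergence. Their evidence for this is numerical, and no rate is given. We ask how much faster (1.2) can become, on one fixed problem, when $S$ is replaced by larger sets $S_k$.

Error bounds are known to give upper bounds on convergence rates; see Bauschke and Borwein [3], Kohlenbach, López-Acedo and Nicolae [7], and Liu and Lourenço [8]. Araújo et al. [1] treat outer approximate projections, and Barros et al. [2] treat Halpern iterations. Lower bounds on specially constructed problems appear in Pang [11] and A. L. Wang [12].

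The closest converse result that we know is due to Luke, Teboulle and Thao [9, Theorem 3.12]. If every step of a mapping $T$ reduces the distance to its fixed point set by a factor $\rho<1$, then $T-I$ is metrically subregular with constant $1/(1-\rho)$. This does not compare two algorithms, and it requires contraction at every step.

Under the parameter condition (2.1) below, we prove the following.

1. On every consistent SEP and for every choice of the sets $S_k$, the worst-case iteration count over a ball is at least of order $\kappa^2+\ln(1/\varepsilon)$. Here $\kappa$ is the condition number (3.1) at accuracy $2\varepsilon$. Exact projections reach that accuracy in $O(\kappa^2\ln(1/\varepsilon))$ iterations (Theorem 3.1).
2. Both bounds are attained on one polyhedral problem, with a suitable level function and subgradient rule. Thus relaxation can turn the product into the sum, and it can do no better (Theorem 5.1).
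3. On a nonpolyhedral variant, the relaxed algorithm converges R-linearly from every starting point, with a common ratio, to a unique solution at which no linear error bound holds. So contraction at every step in [9] cannot be weakened to this kind of linear convergence.
4. On the same variant, and for an open set of anchors, no relaxed sets and no nonsummable anchoring weights improve the best exponent that the Halpern-type algorithm achieves with exact projections (Theorems 4.1 and 5.1).

Section 2 contains two estimates for a single step. Sections 3 and 4 give the lower bounds for the two algorithms of [13]. Section 5 constructs the examples.

## 2. Preliminaries

Fix $\beta>0$. We assume throughout that
$$\beta\le\nu\le1,\qquad \lambda_kL\ge\beta,\qquad \gamma_k\ge\beta,\qquad 2\gamma_k+\lambda_k^2L^2\le1-\beta.\tag{2.1}$$
These inequalities force $\beta\le1/3$ and $\lambda_kL\le1-\beta/2$. Every parameter sequence allowed in [13] with $\inf\gamma_k>0$ satisfies (2.1) for some $\beta$. Indeed, there $\lambda_k$ is bounded away from zero, $\lambda_k^2L^2<\nu L/2$ and $2\gamma_k<1-\nu L$.

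The letter $K$ denotes positive constants that depend only on $\beta$, and in Section 5 also on an exponent $p$. The symbol $\asymp$ means equality up to such factors. We write $t_\pm=\max\{\pm t,0\}$ and use the residual
$$g(z)=\big(d(z,S)^2+\|Gz\|^2/L\big)^{1/2},$$
which satisfies $g(z)\le\sqrt2\,d(z,\Gamma)$.

Consider one step $w\mapsto w^+$ of (1.2), where $S_k$ is *any* closed convex set containing $S$. We drop the index from the parameters and write
$$F=G^*G,\quad r=w-u,\quad n=r-\lambda Fw,\quad v=w-\nu\lambda Fu,\quad E^2=\|r\|^2+\|Gu\|^2/L.$$
Then $S\subseteq S_k\subseteq\Pi$ and $w^+=P_\Pi v$.

The first lemma extends the Fejér estimate of [13, Lemma 3.1] to comparison points that are not solutions. The use of such points is a familiar device in the analysis of subgradient methods.

**Lemma 2.1.** *We have $\|w^+-v\|\le\sqrt2E$ and $d(w,S_k)^2+\|Gw\|^2/L\le3E^2$. For every $z\in H$,*
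$$\|w^+-z\|^2\le\|w-z\|^2-\beta^2E^2+4E\,g(z).\tag{2.2}$$
*In particular,*
$$\|w^+-z\|^2\le\|w-z\|^2+4\beta^{-2}g(z)^2\qquad(z\in H),\tag{2.3}$$
$$\|w^+-z\|^2\le\|w-z\|^2-\tfrac{\beta^2}{3}\big(d(w,S_k)^2+\|Gw\|^2/L\big)\qquad(z\in\Gamma).\tag{2.4}$$

**Proof.** Put $e=v-w^+$. Since $u\in\Pi$,
$$\|e\|\le\|v-u\|\le\|r\|+\|Gu\|/\sqrt L\le\sqrt2E.$$
Also $d(w,S_k)\le\|r\|$ and $\|Gw\|/\sqrt L\le\|r\|+\|Gu\|/\sqrt L$. This proves the first two assertions.

From $w^+-w=-\nu\lambda Fu-e$ we obtain
$$\begin{aligned}\|w^+-z\|^2={}&\|w-z\|^2-\|w^+-w\|^2-2\nu\lambda\langle Fu,w^+-u\rangle\\&-2\nu\lambda\langle Gu,Gu-Gz\rangle+2\langle e,z-w^+\rangle.\end{aligned}$$
Since $-\lambda Fu=n-r+\lambda Fr$ and $w^+\in\Pi$,
$$\begin{aligned}-2\lambda\langle Fu,w^+-u\rangle&\le2\gamma\|r\|^2-2\langle r,w^+-u\rangle+\lambda^2L^2\|r\|^2+\|w^+-u\|^2\\&=\|w^+-w\|^2-(1-2\gamma-\lambda^2L^2)\|r\|^2.\end{aligned}$$
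Since $P_Sz\in\Pi$, we also have $\langle e,z-w^+\rangle\le\|e\|\,d(z,S)$. Using (2.1), we conclude that
$$\|w^+-z\|^2\le\|w-z\|^2-\beta^2E^2+2E\big(\|Gz\|/\sqrt L+\sqrt2\,d(z,S)\big).$$
The Cauchy–Schwarz inequality gives (2.2). Maximizing over $E$ gives (2.3), and $g=0$ on $\Gamma$ gives (2.4). □

**Lemma 2.2.** *We have $d(w^+,\Gamma)\ge\beta^3d(w,\Gamma)/16$.*

**Proof.** Let $d=d(w,\Gamma)>0$ and $z=P_\Gamma w$. Since $\|w-\lambda Fw-z\|\le d$ and $z\in S_k$, both $\|n\|$ and $\|u-z\|$ are at most $d$. Hence
$$\|v-w\|=\nu\lambda\|F(u-z)\|\le(1-\beta/2)d.$$
If $v\in\Pi$, then $w^+=v$ and the claim follows. If $\|r\|\le\beta d/4$, it follows from
$$\|w^+-w\|\le\|P_\Pi v-P_\Pi w\|+d(w,\Pi)\le(1-\beta/4)d.$$
In the remaining case $w^+$ lies on the boundary of $\Pi$. Thus $\langle n,w^+-z'\rangle\ge\gamma\|r\|^2\ge\beta^3d^2/16$ for every $z'\in\Gamma$. The claim follows from $\|n\|\le d$. □

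## 3. Relaxed projection algorithm for SEP and its lower bound

**Algorithm 1** (Relaxed projection algorithm).

**Step 0.** Choose $w_0\in H$ and set $k=0$.

**Step 1.** Choose a closed convex set $S_k\supseteq S$.

**Step 2.** Compute $w_{k+1}$ by (1.2), increase $k$ by one, and go to Step 1.

The choice $S_k=C_k\times Q_k$ gives Algorithm 1 of [13], without its stopping test. We call the choice $S_k=S$ the *exact algorithm*. In general the sets may depend on the whole history, and even on knowledge of $\Gamma$.

Fix a closed ball $\mathcal B$ of positive radius centered at a solution, and put $D=\sup_{w\in\mathcal B}d(w,\Gamma)$. By (2.4), iterates that start in $\mathcal B$ stay there, and $d(w_k,\Gamma)$ is nonincreasing. For $0<\varepsilon<D$, define the condition number
$$\kappa(\varepsilon)=\sup\Big\{\frac{d(w,\Gamma)}{g(w)}:w\in\mathcal B,\ d(w,\Gamma)>\varepsilon\Big\}\in[1/\sqrt2,\infty].\tag{3.1}$$
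It depends only on the problem and the ball. A linear error bound holds on $\mathcal B$ exactly when $\kappa$ is bounded.

For a given rule for choosing the sets and parameters, let $N(w_0,\varepsilon)$ be the number of indices $k\ge0$ with $d(w_k,\Gamma)>\varepsilon$. Put $N(\varepsilon)=\sup_{w_0\in\mathcal B}N(w_0,\varepsilon)$, and write $N_{\rm ex}$ for this quantity in the exact algorithm.

**Theorem 3.1.** *Assume (2.1), let $0<\varepsilon\le D/4$, and put $\kappa=\kappa(2\varepsilon)$. For every choice of the sets $S_k$,*
$$N(\varepsilon)\ge\max\Big\{\frac{\beta^2\kappa^2}{16},\ \frac{\ln(D/\varepsilon)}{\ln(16/\beta^3)}\Big\},\qquad N_{\rm ex}(2\varepsilon)\le1+\frac{6\kappa^2}{\beta^2}\ln\frac D\varepsilon.$$
*Consequently,*
$$N_{\rm ex}(2\varepsilon)\le K\min\{\kappa^2,\ln(D/\varepsilon)\}\,N(\varepsilon),\qquad N_{\rm ex}(2\varepsilon)\le KN(\varepsilon)^2.\tag{3.2}$$

**Proof.** Summing (2.3) with $z=w_0$ gives
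$$\|w_k-w_0\|\le2\beta^{-1}\sqrt k\,g(w_0).$$
If $d(w_0,\Gamma)>2\varepsilon$ and $d(w_k,\Gamma)\le\varepsilon$, the left side is at least $d(w_0,\Gamma)/2$. Hence $k\ge\beta^2d(w_0,\Gamma)^2/(16g(w_0)^2)$. Taking the supremum over $w_0$ gives the first lower bound. Lemma 2.2 gives the second.

For the exact algorithm, (2.4) shows that
$$d(w_{k+1},\Gamma)^2\le\Big(1-\frac{\beta^2}{3\kappa^2}\Big)d(w_k,\Gamma)^2$$
as long as $d(w_k,\Gamma)>2\varepsilon$. This gives the upper bound. Finally, the product of $\kappa^2$ and $\ln(D/\varepsilon)$ equals their minimum times their maximum, which gives (3.2). □

**Remark 3.1.** The upper bound is the standard error bound argument [3, 7]. The lower bound holds on each individual problem. Theorem 5.1 shows that it is attained on some problems; we do not claim that it is attained on all of them.

## 4. Halpern-type relaxed projection algorithm

The second algorithm of [13] averages each step with a fixed anchor.

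**Algorithm 2** (Halpern-type relaxed projection algorithm).

**Step 0.** Choose $w_0,\bar w\in H$ and $\alpha_k\in[0,1]$ with $\sum_k\alpha_k=\infty$. Set $k=0$.

**Step 1.** Compute $w_k^+$ from $w_k$ by one step of Algorithm 1.

**Step 2.** Put $w_{k+1}=\alpha_k\bar w+(1-\alpha_k)w_k^+$, increase $k$ by one, and go to Step 1.

Its intended limit is $w^*=P_\Gamma\bar w$. For this algorithm we obtain a lower bound along every single run.

**Theorem 4.1.** *Assume (2.1) and $\bar w\notin\Gamma$. Suppose that $\|w_k-w^*\|\le\varepsilon_k$, where $\varepsilon_k$ is positive, nonincreasing and tends to zero. Then every $z\in H$ with $\langle\bar w-w^*,z\rangle>\|\bar w-w^*\|$ satisfies*
$$\sum_k\frac{g(w^*+\varepsilon_kz)^2}{\varepsilon_k}=\infty.$$
*In particular $\sum_k\varepsilon_k=\infty$, so the convergence is never linear.*

**Proof.** Since $Gw^*=0$, we may translate the problem and assume $w^*=0$. Put $g_k=g(\varepsilon_kz)$. Inequality (2.3) at the point $\varepsilon_kz$ reads
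$$2\langle w_k-w_k^+,z\rangle\le\frac{\|w_k\|^2-\|w_k^+\|^2}{\varepsilon_k}+\frac{4g_k^2}{\beta^2\varepsilon_k}.$$
The points $w_k^+$ and $w_{k+1}$ have norm at most $\varepsilon_k$, and $w_{k+1}-w_k^+=\alpha_k(\bar w-w_k^+)$. Hence
$$\|w_{k+1}\|^2-\|w_k^+\|^2\le2\varepsilon_k\alpha_k\|\bar w-w_k^+\|.$$
Combining these relations gives
$$2\alpha_k\big(\langle\bar w-w_k^+,z\rangle-\|\bar w-w_k^+\|\big)\le2\langle w_{k+1}-w_k,z\rangle+\frac{\|w_k\|^2-\|w_{k+1}\|^2}{\varepsilon_k}+\frac{4g_k^2}{\beta^2\varepsilon_k}.$$
The bracket on the left has a positive limit, so the sum of the left sides diverges to $+\infty$. The first term on the right telescopes and has bounded partial sums. By summation by parts, the partial sums of the second term are at most
$$\varepsilon_0+\sum_{k\ge1}\varepsilon_k^2\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big)\le2\varepsilon_0.$$
So the sum of the third term diverges. The last assertion follows from $g_k\le\sqrt2\,\varepsilon_k\|z\|$. □

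## 5. Examples with the largest acceleration

### 5.1. Construction

Take $H_1=\mathbb R^3$, $H_2=Q=\{0\}$ and $H_3=\mathbb R$. Write $w=(a,t,b)=(X,b)$, and let $Aw=b$. Then $S=C$ and $L=1$.

For $p\ge1$ and small $\theta>0$, put
$$m=3p-2,\qquad \delta=\frac\beta4,\qquad \omega=\frac{\beta^2\theta^3}{8(16m)^m},$$
and define
$$\varphi(X)=\max\{a-\tfrac t2,\ \tfrac a2+\tfrac t4,\ 0\},\qquad \chi(X)=\max\{t,\ -\beta a,\ 0\},$$
$$\Phi(X)=\max\{\theta\varphi(X)^p,\ -\delta t\},\qquad h(w)=\Phi(X)-b.$$
The level function is the convex function
$$c(w)=\max\{h(w),\ \omega\chi(X)^m\}.\tag{5.1}$$
Thus
$$C=\{a\ge0,\ t\le0,\ b\ge\Phi(X)\},\qquad \Gamma=\{0\}.$$
For $p=1$, the function $c$ is a maximum of seven affine functions. We let $\mathcal B$ be the unit ball, so that $D=1$.

The function $\Phi$ is the maximum of the pieces
$$\Phi_0=-\delta t,\qquad \Phi_1=\theta(a-\tfrac t2)_+^p,\qquad \Phi_2=\theta(\tfrac a2+\tfrac t4)_+^p.$$
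We choose the subgradient in (1.1) from an active piece, breaking ties between pieces arbitrarily.

- If $h>\omega\chi^m$, take $\xi=(\zeta,-1)$. Here $\zeta$ is the gradient of an active $\Phi_i$ if $\Phi>0$, and $\zeta=0$ if $\Phi=0$. We call this an *$h$-step*.
- Otherwise take the gradient of an active piece of $\omega\chi^m$, and take $\xi=0$ if $\chi=0$. We call this a *$\chi$-step*.

The *relaxed algorithm* in this section is Algorithm 1 with these sets $C_k$.

**Theorem 5.1.** *Let $p\ge1$. There are $\theta_0>0$ and $\rho<1$, depending only on $\beta$ and $p$, such that the following hold for $0<\theta\le\theta_0$, $0<\varepsilon\le1/4$ and all parameters satisfying (2.1).*

*(i) $\kappa(2\varepsilon)\asymp\theta^{-1}\varepsilon^{1-p}$.*

*(ii) The relaxed algorithm satisfies $N(\varepsilon)\asymp\kappa(2\varepsilon)^2+\ln(1/\varepsilon)$.*

*(iii) From every $w_0\in\mathbb R^3$, the relaxed algorithm satisfies $\sup_k\rho^{-k}\|w_k\|<\infty$.*

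*(iv) If $p=1$, then $N_{\rm ex}(2\varepsilon)\asymp\theta^{-2}\ln(1/\varepsilon)$. If $p>1$, the exact algorithm satisfies $\liminf_k k^{1/(2p-2)}\|w_k\|>0$ on a nonempty open set of starting points.*

*(v) If the anchor has positive first coordinate, no run of Algorithm 2, with any sets $S_k\supseteq S$, satisfies $\|w_k\|=O(k^{-s})$ with $s>1/(2p-1)$. With $S_k=S$, $\alpha_k=1/(k+2)$ and $w_0,\bar w\in\mathcal B$, the rate $s=1/(2p-1)$ is achieved.*

For $p=1$, the first inequality in (3.2) is therefore sharp. The second is sharp when $\ln(1/\varepsilon)=\theta^{-2}$.

The idea of the construction is as follows. The problem is ill-conditioned only near the positive $a$-axis, and exact projections stay close to that axis. The relaxed algorithm is instead led by $\Phi_1$ and $\Phi_2$ around the solution, into the region $a<0$ where the problem is well-conditioned. The piece $\Phi_2$ is redundant in the description of $C$. The weight $\omega$ prevents the constraint $t\le0$ from interrupting this detour, which is made at most once.

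We require $\theta_0\le\delta/(3p2^p)$. Since $\varphi\le2\|X\|$, on $\mathcal B$ we then have
$$\|\zeta\|\le\delta,\qquad \theta\varphi^p\le\delta\varphi/6,\qquad \omega\varphi^m\le\Phi/2,\qquad \omega\le\delta/20.\tag{5.2}$$
If $X\ne0$ and $t\le-|a|/4$, then $\varphi\le9|t|/2$, so $\Phi_0$ is the only active piece of $\Phi$.

The function $\max\{\varphi,\chi\}$ is continuous, positively homogeneous and zero only at the origin. Hence, on $\mathcal B$,
$$V:=\max\{\Phi,\omega\chi^m\}\ge\omega\max\{\varphi,\chi\}^m\ge\theta^3\|X\|^m/K.\tag{5.3}$$

### 5.2. Single steps of the relaxed algorithm

All points in this subsection lie in $\mathcal B$.

Consider first a $\chi$-step with $\chi>0$. Let $x=t$ or $x=|a|$, according to the piece used. Then $d(w,C_k)=x/m\ge\chi/m$. The other coordinate of $X$ is unchanged, and direct substitution in (1.2) gives
$$x^+=x-\Big[(1-\gamma)\frac xm-\gamma\lambda^2b^2\frac mx\Big]_+,\qquad b^+=\big(1-\nu\lambda(1-\lambda)\big)b.$$
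If $\chi=0$, then $X^+=X$ and the formula for $b^+$ remains valid. So a $\chi$-step preserves the signs of all coordinates, and
$$|b^+|\le(1-\tfrac{\beta^2}4)|b|,\qquad x^+\ge\beta x,\qquad x^+\le x-\frac x{4m}\ \text{ if }|b|\le\frac x{2m}.\tag{5.4}$$

**Lemma 5.1.** *In an $h$-step, put $\sigma=\|\zeta\|$. Then $X^+=X-s\zeta$ for some $s\ge0$. If $b<0$, then $b^+\ge b+\beta h/8$. If $b\ge0$, then*
$$\frac{\beta^2\Phi}4\le s\le2\Phi,\qquad 0\le b^+\le\Phi,\qquad h\le2(b^+-b)+6\sigma^2\Phi,\qquad h(w^+)\ge\frac{\beta^2\sigma^2\Phi}2>0.$$
*Here $h$ and $\Phi$ without arguments denote the values at $w$.*

**Proof.** Let $f(w')=h+\langle\xi,w'-w\rangle$, so that $C_k=\{f\le0\}$. We have $h>0$ and
$$f(w-\lambda Fw)=h+\lambda b=\Phi-(1-\lambda)b>0.$$
Thus $n=\mu\xi$ with $\mu=(h+\lambda b)/(1+\sigma^2)$, and the last coordinate of $u$ is $u_b=\Phi-\sigma^2\mu$. Moreover,
$$\|w-u\|^2=\frac{h^2+\sigma^2\lambda^2b^2}{1+\sigma^2},\qquad \Pi=\{f\le\tau\},\qquad \tau=\gamma\,\frac{h^2+\sigma^2\lambda^2b^2}{h+\lambda b}.$$
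It follows that $w^+=v-s\xi$, where
$$s=\frac{(h+\nu\lambda u_b-\tau)_+}{1+\sigma^2}\le h+\Phi,\qquad b^+-b=s-\nu\lambda u_b\ge h-\tau-\sigma^2s.\tag{5.5}$$
The last inequality is an equality when $s>0$.

Let $b<0$. Then $h=\Phi+|b|$, so $s\le2h$ and $h+\lambda b\ge(1-\lambda)h$. By (2.1),
$$\frac{\gamma}{1-\lambda}\le\frac{1+\lambda}2\le1-\frac\beta4.$$
Hence $\tau\le(1-\beta/4+\sigma^2)h$, and $b^+-b\ge(\beta/4-3\sigma^2)h\ge\beta h/8$.

Let $b\ge0$. Then $\Phi\ge h>0$, $\sigma>0$ and $\beta\Phi\le h+\lambda b\le\Phi$. Therefore
$$u_b\ge(1-\sigma^2)\Phi,\qquad \beta^2\sigma^2\Phi/2\le\tau\le h/2+\sigma^2\Phi.$$
So $h+\nu\lambda u_b-\tau\ge(\beta^2-2\sigma^2)\Phi\ge\beta^2\Phi/2$, which together with (5.5) gives the bounds on $s$. Equality in (5.5) now gives
$$h/2-3\sigma^2\Phi\le b^+-b\le h.$$
Since $b+h=\Phi$, this also yields $0\le b^+\le\Phi$. Finally, convexity gives $h(w^+)\ge f(w^+)=\tau$. □

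In particular, once $b_k\ge0$, this remains true. The next lemma describes the motion from then on. Put
$$J(X)=\max\{a+2t,\ 14t-7a\},\qquad W=\{X:a\le0,\ 2a+t\le0\}.$$

**Lemma 5.2.** *Consider steps with $b\ge0$.*

*(a) No step increases $t_-$. An $h$-step using $\Phi_0$ multiplies $t_-$ by at most $1-1/K$.*

*(b) An $h$-step does not increase $a$ or $\varphi$, and does not decrease $J$. After it,*
$$h(w^+)\ge\omega\big(16m\,\varphi(X^+)\big)^m.\tag{5.6}$$

*(c) The set $W$ is invariant, and every $h$-step from $W$ uses $\Phi_0$.*

*(d) A $\chi$-step that immediately follows an $h$-step ends in $W$.*

**Proof.** (a) A step using $\Phi_0$ has $t<0$. It increases $t$ by $\delta s$, which lies between $\beta^2\delta^2|t|/4$ and $2\delta^2|t|$. A step using $\Phi_1$ increases $t$. When $\Phi_2$ is used, we have $t\ge2a/3$ and $0<\varphi\le t$. The displacement is then $\sigma s\le2\delta\Phi<t$, so $t^+>0$. Finally, $\chi$-steps do not change $t_-$.

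(b) The pieces $\Phi_0,\Phi_1,\Phi_2$ move $X$ in the directions $(0,1)$, $(-2,1)$ and $(-2,-1)$, respectively. The last two directions decrease both nonzero linear forms in $\varphi$. The first is used only within $t<0$, where $\varphi=(a-t/2)_+$. So $a$ and $\varphi$ do not increase.

The first two directions decrease neither linear form in $J$. The third preserves $14t-7a$, which equals $J$ when $t\ge2a/3$. So $J$ does not decrease.

For all three pieces, $\sigma\ge\theta\varphi^{p-1}/2$. Lemma 5.1 gives $h(w^+)\ge\beta^2\theta^3\varphi(X)^m/8$, and (5.6) follows from the definition of $\omega$.

(c) On $W$ we have $\varphi\le t_-/2$. An $h$-step has $\Phi>0$, so by (5.2) it uses $\Phi_0$. It leaves $t$ negative and $a$ unchanged. A $\chi$-step that decreases $t$ also stays in $W$. A $\chi$-step that changes $a$ has $t\le\beta|a|\le|a^+|$ by (5.4), so it stays in $W$ too.

(d) At the start of this $\chi$-step we have $0<h\le\omega\chi^m$. Thus $\chi>0$ and $0\le b<\Phi$, and (5.6) gives $16m\varphi\le\chi$.

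By (c), we may assume $X\notin W$. Then $t\le0$ would imply $a>0$ and $\chi=0$. Hence $t>0$ and $t>-\beta a$, so the step uses the piece $t=\chi$. By (5.2), $b\le\varphi\le t/(16m)$. Now (5.4) gives
$$2a+t^+\le4\varphi-\frac t{4m}\le0.$$
Since $t^+>0$, we also have $a<0$. Thus $X^+\in W$. □

### 5.3. Proof of Theorem 5.1

**Proof of (i).** For $a\ge0$, the point $(a,0,\theta a^p)$ lies in $C$. Hence
$$g(a,0,0)\le\theta a^p.\tag{5.7}$$
Conversely, let $w\in\mathcal B$ and $P_Cw=(a',t',b')$. Then $b'\le2g(w)$, $\delta|t'|\le b'$ and $\theta(a'+|t'|/2)^p\le b'$. It follows that
$$\theta\|w\|^p\le Kg(w),\qquad (t^2+b^2)^{1/2}\le Kg(w).\tag{5.8}$$
Assertion (i) follows from (5.7) and the first inequality in (5.8).

**Proof of (ii) and (iii).** Let $w_0\in\mathcal B$. We show that there is $r_0\in(0,1]$, depending on the run but not on $\varepsilon$, such that
$$N(w_0,\varepsilon)\le K\big(\theta^{-2}\max\{r_0,\varepsilon\}^{2-2p}+\ln(1/\varepsilon)\big).\tag{5.9}$$

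Put $\eta=\beta/(80m)$. Call step $k$ *fast* if $\max\{d(w_k,C_k),|b_k|\}\ge\eta\|X_k\|$, and *slow* otherwise. By (2.4), a fast step multiplies $\|w_k\|$ by at most $1-1/K$. We first locate the slow steps.

Every slow step has $t>-|a|/4$. Otherwise $\Phi=\delta|t|\ge\delta\|X\|/5$, and so
$$h\ge3\delta\|X\|/20>\omega\chi^m.$$
The step would be an $h$-step with $d(w,C_k)\ge h/2>\eta\|X\|$, a contradiction.

Every slow $\chi$-step has $a>0$ and $|t|<a/4$. Indeed, in the rest of the region $t>-|a|/4$ we have $\chi\ge\beta\|X\|/5$, which makes a $\chi$-step fast. So in a slow $\chi$-step $\chi\le\varphi$, and (5.2) gives
$$b\ge\Phi-\omega\chi^m\ge\Phi/2=V/2>0.\tag{5.10}$$

We now count the steps with $\|w_k\|>\varepsilon$. Put $\Lambda=\ln(1/(\theta\varepsilon))$. There are at most $K\Lambda$ fast ones. At each slow one, $\|X_k\|\ge\varepsilon/2$, so (5.3) gives
$$V_k\ge\theta^3\varepsilon^m/K.$$
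We will use the following observation three times. Suppose that a quantity in $[0,1]$ is nonincreasing on an interval of indices. Then there are at most $K\Lambda$ indices in the interval at which it is at least $\theta^3\varepsilon^m/K$ and is multiplied by at most $1-1/K$.

*Case 1: slow steps with $b_k<0$.* The indices with $b_k<0$ form an initial interval. On it, $|b_k|$ decreases geometrically by (5.4) and Lemma 5.1. By (5.10), the slow steps here are $h$-steps. Except possibly at the last index of the interval, $b_{k+1}<0$, and Lemma 5.1 gives
$$|b_k|\ge\beta h(w_k)/8\ge\beta V_k/8.$$
So this case contributes at most $K\Lambda$ steps. In the remaining cases we consider only indices with $b_k\ge0$.

*Case 2: slow $h$-steps using $\Phi_0$.* Here $\delta(t_k)_-=\Phi(X_k)=V_k$. By Lemma 5.2(a), there are at most $K\Lambda$ such steps.

*Case 3: slow $\chi$-steps.* Until the first $h$-step, $b_k$ decreases geometrically, so (5.10) allows at most $K\Lambda$ such steps. After the first $h$-step, the next $\chi$-step ends in $W$. From then on $a_k\le0$, and no $\chi$-step is slow.

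*Case 4: $h$-steps using $\Phi_1$ or $\Phi_2$.* If there are none, take $r_0=1$. Otherwise let $j$ be the first, and put $r_0=\|X_j\|>0$. By Lemma 5.2(c) and (d), all such steps belong to the maximal block $I$ of consecutive $h$-steps starting at $j$.

Since $0\le b_j<\Phi(X_j)\le r_0$, we have $\|w_k\|\le2r_0$ for $k\ge j$. So this case contributes only if $r_0>\varepsilon/2$.

At step $j$ we have $t_j>-|a_j|/4$, because otherwise only $\Phi_0$ would be active. In this region $J(X)\ge\|X\|/3$, while $J(X)\le16\|X\|$ everywhere. Lemma 5.2(b) therefore gives $\|X_k\|\ge r_0/48$ on $I$. By (5.6), the definition of an $h$-step and (5.3),
$$h(w_k)\ge\omega\max\{\varphi(X_k),\chi(X_k)\}^m\ge\theta^3r_0^m/K\qquad(k\in I,\ k>j).\tag{5.11}$$

We next bound the sum of these values. On $I$, neither $\varphi$ nor $t_-$ increases. Hence
$$b_{k+1}\le\Phi(X_k)\le\Phi(X_j)\le K\theta r_0^p.$$
Summing Lemma 5.1 over any finite initial part of $I$, and using $\Phi(X_k)\le4s_k/\beta^2$, we get
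$$\sum h(w_k)\le K\theta r_0^p+K\sum\sigma_k^2s_k.$$
For a step using $\Phi_0$, we have $\sigma_k^2s_k=\delta\big((t_k)_--(t_{k+1})_-\big)$. These terms sum to at most $\delta(t_j)_-\le\Phi(X_j)$. For the other steps,
$$\sigma_k\le K\theta r_0^{p-1},\qquad \sigma_ks_k=\tfrac{\sqrt5}2(a_k-a_{k+1}).$$
Since $a_k$ is nonincreasing on $I$ and $|a_k|\le2r_0$, these terms also sum to at most $K\theta r_0^p$. Thus $\sum h(w_k)\le K\theta r_0^p$. Comparison with (5.11) shows that $I$ is finite and
$$|I|\le1+K\theta^{-2}r_0^{2-2p}.$$

Adding all contributions and using $\ln(1/\theta)\le\theta^{-2}$ proves (5.9). Together with (i) and Theorem 3.1, this proves (ii). For a fixed run, (5.9) gives $N(w_0,\varepsilon)\le M+K\ln(1/\varepsilon)$ with $M$ independent of $\varepsilon$. This proves (iii) on $\mathcal B$, with $\rho=e^{-1/K}$.

For an arbitrary $w_0$, inequality (2.4) shows that $\{w_k\}$ is bounded, $b_k\to0$ and $d(w_k,C_k)\to0$. The subgradients are bounded on bounded subsets of $\mathbb R^3$, so
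$$0\le c(w_k)\le\|\xi_k\|\,d(w_k,C_k)\to0.$$
Every cluster point therefore lies in $\Gamma=\{0\}$. The run eventually enters $\mathcal B$, and (iii) follows.

**Proof of (iv).** Put $\Delta(w)=(t^2+b^2)^{1/2}$ and $\psi=\theta a^p$. Consider an exact step from $w\in\mathcal B$ with $a>0$. Applying (2.2) with $z=(a,0,0)$, and using (5.7), gives
$$\|w^+-z\|^2+\tfrac{\beta^2}2E^2\le\Delta(w)^2+8\beta^{-2}\psi^2.\tag{5.12}$$
By (5.8) and Lemma 2.1, $\Delta(w)\le KE$. Hence there is $K_0\ge1$, depending only on $\beta$ and $p$, such that
$$\|w^+-z\|^2\le(1-1/K_0)\Delta(w)^2+K_0\psi^2.$$
Let $K_1=\sqrt2K_0$, and define
$$U=\{w\in\mathcal B:a>0,\ \Delta(w)\le K_1\theta a^p\}.$$
This set has nonempty interior and contains $(1,0,0)$. For $w\in U$,
$$\|w^+-z\|\le K_1\Big(1-\frac1{4K_0}\Big)\psi.$$
In particular $a^+\ge(1-K_1\theta)a$. If $\theta_0$ is so small that $K_1\theta_0<1$ and $(1-K_1\theta_0)^p\ge1-1/(4K_0)$, then $w^+\in U$. Also $E\le K\psi$ on $U$, by (5.12).

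For $w\in U$ we have $\|u\|\le\|w\|\le2a$, so $\varphi\le4a$ at $u$. Put $\varsigma=2p\theta(4a)^{p-1}$. Then $(1,0,\varsigma)$ is a feasible direction for $C$ at $u$. Since $n$ is normal to $C$ at $u$, its first coordinate is at most $\varsigma\|n\|$.

The vector $v-w^+$ is a nonnegative multiple of $n$, and $v$ has first coordinate $a$. Lemma 2.1 now gives
$$a-a^+\le\varsigma\|v-w^+\|\le K\theta^2a^{2p-1}.$$
We decrease $\theta_0$ so that $K\theta_0^2\le1/2$ in this inequality.

For $p=1$, the run from $(1,0,0)$ has $a_k\ge(1-K\theta^2)^k$. This gives the lower bound on $N_{\rm ex}$, and Theorem 3.1 gives the upper bound. For $p>1$, every run from $U$ satisfies $a_{k+1}^{2-2p}\le a_k^{2-2p}+K\theta^2$. Hence
$$\|w_k\|\ge\big(a_0^{2-2p}+K\theta^2k\big)^{-1/(2p-2)}.$$

**Proof of (v).** Let $\bar a>0$ be the first coordinate of $\bar w$. Apply Theorem 4.1 with $z=(2\|\bar w\|/\bar a,0,0)$. By (5.7), every positive nonincreasing null sequence $\varepsilon_k\ge\|w_k\|$ satisfies $\sum_k\varepsilon_k^{2p-1}=\infty$. This excludes every exponent $s>1/(2p-1)$.

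Upper bounds for Halpern iterations under Hölder error bounds are studied in [2]; the case needed here is short. For exact steps, (2.4) and (5.8) give
$$\|w_{k+1}\|\le\|w_k\|-c_0\|w_k\|^{2p-1}+\frac1{k+2},$$
where $c_0>0$ is independent of $k$. We may take $c_0\le s:=1/(2p-1)$, so that $x\mapsto x-c_0x^{2p-1}$ is nondecreasing on $[0,1]$.

Choose an integer $k_0$ with $c_0(k_0+1)\ge2$, and put $x_k=((k_0+1)/(k+1))^s$. For $k\ge k_0$,
$$x_k-c_0x_k^{2p-1}+\frac1{k+2}\le x_k-\frac1{k+1}\le x_{k+1}.$$
Since $\|w_{k_0}\|\le1=x_{k_0}$, induction gives $\|w_k\|\le x_k$ for $k\ge k_0$. □

## 6. Conclusion

Under (2.1), relaxed projections can accelerate Algorithm 1, and we have found the largest gain up to constants. In the worst case over a ball, and allowing a factor of two in accuracy, the gain is at most of order $\min\{\kappa^2,\ln(D/\varepsilon)\}$. A polyhedral problem attains this order. Along individual runs the gain can be much larger: sublinear convergence can become linear from every starting point. On the same problems, relaxation does not improve the best exponent of Algorithm 2 for anchors with positive first coordinate.

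The lower bounds apply to every consistent SEP. The examples use level functions designed for the problem, so they do not show that the level functions used in practice give an acceleration.
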